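# Convergent Value-Gradient Learning is Policy-Gradient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairbank (2008) showed that one particular value-gradient update, used with a greedy policy, is gradient ascent on the total reward. This gives it a convergence guarantee with any smooth function approximator. We prove the converse, for deterministic episodic problems with at least three state dimensions.

Consider any update that back-propagates error signals through the value function and its state-derivatives along the greedy trajectory. The signals may be any smooth functions of the values and state-derivatives observed there, subject to a reflection symmetry. Unless the update is a non-vanishing scalar multiple of the policy gradient, there is a problem on which it has either a fixed point at a non-extremal trajectory or an attracting limit cycle. This happens although the approximator can represent every nearby trajectory. In particular, no weighting matrix makes VGL($\lambda$) convergent for any $\lambda<1$.

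The converse follows from a theorem about memoryless rules of arbitrary form, including least-squares and higher-order methods. Such a rule has a convergence guarantee that tolerates some error in the update, however small, if and only if it changes the total reward strictly monotonically.

## 1. Introduction

When a value function is learned under its own greedy policy, each weight update moves the trajectory from which the next update is computed. Fairbank (2008) analysed this coupled system using value-gradient learning (VGL). He proved that VGL($\lambda$), with $\lambda=1$ and a special weighting matrix $\Omega_t$, is policy-gradient learning (PGL). He found no corresponding result for $\lambda<1$, and observed that the other algorithms make monotonic progress in no known metric.

That leaves a basic question. The one value-function method that was shown to work is PGL in disguise. Could a better weighting matrix, target or error function give a second one?

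We answer this for memoryless rules that use finitely many derivatives along the greedy trajectory. Section 2 shows that monotonic change in the total reward, which is the usual sufficient condition for convergence, is also necessary for a guarantee that tolerates small errors. This excludes truncated updates. The same analysis shows that every error function has spurious stationary points unless it is a function of the total reward. Section 3 removes the tolerance for updates of back-propagation form, and identifies PGL as the only convergent one. The main proof is in Appendices A to C.

The equivalence to PGL was developed further by Fairbank and Alonso (2011) and Fairbank et al. (2013). Earlier negative results concern particular algorithms. Werbos (1998) studied the instability of Dual Heuristic Programming (DHP) and its relatives. Fairbank (2008) and Fairbank and Alonso (2012) gave divergence examples under a greedy policy, for $\lambda\in\{0,1\}$ and specific weightings.

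For a fixed policy, Tsitsiklis and Van Roy (1997) showed that non-linear temporal-difference (TD) learning can diverge. Ollivier (2018) showed that it is gradient descent on reversible chains, and Brandfonbrener and Bruna (2020) extended the divergence example to a broad class of non-reversible ones. The closest result in spirit is that of Letcher (2021), who rules out global convergence for a general class of algorithms in differentiable games. His argument uses a game with no acceptable solution, and does not apply to a single objective.

Two ideas in our proof have precedents. Allowing a small error in a flow before looking for closed orbits comes from Conley (1978) and the theory of cone fields (Bernard and Suhr, 2018). Exploiting the free choice of a highest derivative is familiar from Coleman and Noll (1963).

### 1.1 Problem Notation and Definitions

**Model.** Fix a state dimension $n\ge3$ and a horizon $F\ge1$, and put $N=nF$. The dynamics are those of Fairbank's Toy Problem, taken in $\mathbb R^n$: $x_0=0$ and $x_{t+1}=x_t+a_t$, with unbounded actions. A trajectory is a vector $z=(x_1,\dots,x_F)\in\mathbb R^N$, and its total reward is

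$$R(z)=\sum_{t=0}^{F-1}r_t(x_t,x_{t+1})+r_F(x_F).$$

The rewards $r_t$ are arbitrary smooth ($C^\infty$) functions. Any algorithm intended for general smooth models must handle these problems.

Write $g=\partial R/\partial z=(g_1,\dots,g_F)$. A trajectory is *extremal* if $g=0$. Every locally optimal trajectory is extremal.

**System.** The value function consists of smooth functions $V_t(x,w)$, for $1\le t\le F$, with weights $w\in\mathbb R^d$. We fix $d>N$. The greedy policy chooses $x_t$ to maximise $r_{t-1}(x_{t-1},\cdot)+V_t(\cdot,w)$.

A *system* is a choice of rewards and value function for which these maximisers are unique, have negative definite Hessians $-H_t$, and depend smoothly on $w$. Its greedy trajectory is denoted by $\zeta(w)$, and $R^\pi(w)=R(\zeta(w))$.

Along the greedy trajectory define

$$G_t=\frac{\partial V_t}{\partial x},\qquad \Phi_t=\frac{\partial G_t}{\partial w}\in\mathbb R^{n\times d},\qquad P_t=H_{t+1}^{-1}\frac{\partial^2r_t}{\partial x_{t+1}\partial x_t}.$$

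The greedy policy satisfies $G_t=-\partial r_{t-1}/\partial x_t$. Differentiating this identity gives

$$D\zeta_t=H_t^{-1}\Phi_t+P_{t-1}D\zeta_{t-1},\qquad D\zeta_0=0. \tag{1}$$

The policy gradient is $\nabla R^\pi=(D\zeta)^Tg$.

**Flexibility.** A system is *flexible* at $w$ if $D\zeta$ has rank $N$, so that the weights can move the trajectory in every direction. By Eq. 1, this holds exactly when the $N$ rows of $\Phi_1,\dots,\Phi_F$ are independent. We only ask a learning rule to succeed in this favourable case.

**Data.** Fix any $k\ge2$. The *data* $y(w)$ are all partial derivatives of orders $0,\dots,k$ of each $r_t$ and each $V_t$, evaluated along the greedy trajectory. Derivatives with respect to $w$ are included.

Let $Y$ be the set of data that occur, in any system, at flexible points with non-extremal trajectories. Both $R$ and $\nabla R^\pi$ are continuous functions on $Y$, and $\nabla R^\pi\neq0$ there. Lemma 6 shows that $Y$ is connected, and that any list of derivatives with $G_t=-\partial r_{t-1}/\partial x_t$ and $H_t\succ0$ occurs in some system.

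**Learning Rule.** Reversing the signs of all state and weight coordinates multiplies each derivative of order $m$ by $(-1)^m$. Denote this reflection of the data by $\iota$. A *rule* is a continuous map $X:Y\to\mathbb R^d$ with $X(\iota y)=-X(y)$. Thus a rule does not depend on the origin or the overall sign of the coordinates.

The weight update is $\Delta w=\alpha X(y(w))$. As usual, we study its small-$\alpha$ limit

$$\dot w=X(y(w)), \tag{2}$$

where the dot denotes differentiation with respect to learning time $\tau$.

**Tolerance.** A *tolerance* is a continuous function $\varepsilon:Y\to(0,\infty)$. It may tend to zero arbitrarily fast as the data become large, ill-conditioned or nearly extremal. An *$\varepsilon$-curve* of a system is a $C^1$ curve $w(\tau)$, with data in $Y$, such that

$$|\dot w-X(y(w))|<\varepsilon(y(w)).$$

### 1.2 Example - The VGL($\lambda$) Update

In this notation, the target value-gradients of Fairbank (2008) are $G'_F=\partial r_F/\partial x_F$ and

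$$G'_t=\frac{\partial r_t}{\partial x_t}+P_t^T\left(\frac{\partial r_t}{\partial x_{t+1}}+\lambda G'_{t+1}+(1-\lambda)G_{t+1}\right).$$

By the greedy condition, the errors $\delta^\lambda_t=G'_t-G_t$ satisfy

$$\delta_t^\lambda=g_t+\lambda P_t^T\delta^\lambda_{t+1},\qquad\delta^\lambda_F=g_F. \tag{3}$$

The VGL($\lambda$) rule, which is the DHP update when $\lambda=0$, is

$$X=\sum_t\Phi_t^T\Omega_t\delta_t^\lambda. \tag{4}$$

On the other hand, Eqs. 1 and 3 give

$$\nabla R^\pi=\sum_t\Phi_t^TH_t^{-1}\delta_t^1. \tag{5}$$

Fairbank's equivalence is the case $\lambda=1$, $\Omega_t=H_t^{-1}$.

## 2. Convergence of General Learning Rules

**Theorem 1** *For any rule $X$, the following are equivalent.*

*(a) The rate of change of the total reward, $X\cdot\nabla R^\pi$, has no zero on $Y$.*

*(b) There is a tolerance $\varepsilon$ such that no $\varepsilon$-curve, in any system, keeps its data in a compact subset of $Y$ for all $\tau\ge0$.*

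*(c) There is a tolerance $\varepsilon$ such that no system has a smooth periodic $\varepsilon$-curve.*

Condition (b) is a convergence guarantee. It implies that a bounded run whose limit points are flexible has an extremal limit point. Condition (c) asks only that learning should not go round in circles.

Since $Y$ is connected, (a) means that the rule either always increases $R^\pi$ or always decreases it. The second case describes a minimiser. So a rule that increases the reward somewhere, and fails to increase it at even one point of $Y$, has cycles at every tolerance.

Proof: Assume (a), and take $\varepsilon=|X\cdot\nabla R^\pi|/(2|\nabla R^\pi|)$. Along an $\varepsilon$-curve, $|dR^\pi/d\tau|\ge\frac12|X\cdot\nabla R^\pi|$. On a compact subset of $Y$ this is bounded away from zero, while $R^\pi$ is bounded. This proves (b), and (b) clearly implies (c). The implication from (c) to (a) is proven in Appendix C. ∎

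The difficulty in the last implication is that a rule might give up reward while making progress in some other respect, for example by reducing a Bellman error. Appendix B shows that no such progress is secure. Every feature of the data other than the total reward can be reset while learning runs.

### 2.1 Bootstrapping and Truncation

One-step bootstrapping, multi-step methods and truncated back-propagation all sum terms that are computed from short sections of the trajectory. No way of computing those terms gives a guarantee.

**Corollary 2** *Let $F\ge2$. Suppose a rule has the form $X=X'+X''$, where $X'$ does not depend on $\partial r_F/\partial x_F$ and $X''$ does not depend on $\Phi_1$. Then for every tolerance $\varepsilon$, some system has a periodic $\varepsilon$-curve.*

Proof: Fix data with $g_t=0$ for $t<F$, with every $P_t$ invertible, and with the rows of $\Phi_2,\dots,\Phi_F$ independent. We vary two things. Through $\partial r_F/\partial x_F$ we set $g_F=\pm e$, for a fixed $e\ne0$, and we let $\Phi_1$ range over the dense set on which the data are flexible. By Eq. 1, $D\zeta_F=Z+\Pi\Phi_1$, where $Z$ and $\Pi$ are fixed and $\Pi$ is invertible.

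Let $X_\pm$ be the two updates. If (a) holds, the numbers $\pm e\cdot(Z+\Pi\Phi_1)X_\pm$ all have the same strict sign. So does their sum,

$$e\cdot(Z+\Pi\Phi_1)v,\qquad\text{where } v=X_+-X_-=X''_+-X''_-.$$

Hence $v\neq0$. But $v$ does not depend on $\Phi_1$, so this sum is a non-constant affine function of $\Phi_1$ and takes both signs. Thus (a) fails, and Theorem 1 applies. ∎

### 2.2 Error Functions and Residual Gradients

Residual-gradient methods (Baird, 1995) avoid cycles by descending an error function. Fairbank (2008) showed by example that the value-gradient error has spurious minima. No redesign of the error function can remove all spurious stationary points.

**Corollary 3** *Let $E$ be a smooth function of the data. Suppose that, in every system, $w\mapsto E(y(w))$ has no stationary point with data in $Y$. Then on $Y$, $E$ is a function of the total reward alone.*

Proof: The gradient $X=\nabla_wE(y(w))$ is a continuous function of the data of order $k+1$. Work at that order, with $\varepsilon=|X|$. Then $E$ increases along every $\varepsilon$-curve, so each set $\{E\ge c\}$ is closed and invariant in the sense of Appendix A. By Theorem 10, which does not use the reflection symmetry, it is a union of level sets of $R$. ∎

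In particular, suppose a smooth function of the data has a strictly positive derivative along Eq. 2, in every system, whenever the data lie in $Y$. Then it is a function of $R^\pi$. There is no other such measure of progress to be found.

## 3. Uniqueness of Policy-Gradient Learning

We say a rule has *back-propagation form* if

$$X=\sum_{t=1}^F\ \sum_{|\beta|<k}c_{t,\beta}\,\frac{\partial}{\partial w}\big(\partial_x^\beta V_t\big), \tag{6}$$

where the error signals $c_{t,\beta}$ are smooth functions of those data that involve no differentiation with respect to $w$. Each signal may depend on the whole trajectory. This class contains the TD($\lambda$), DHP, Globalized DHP, VGL($\lambda$) and residual-gradient updates on the greedy trajectory. For these rules no tolerance is needed.

**Theorem 4** *Let $X$ have back-propagation form. Unless $X=h\,\nabla R^\pi$ on $Y$ for a nowhere-zero scalar function $h$, at least one of the following holds.*

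*(i) In some system, Eq. 2 has a fixed point that is flexible and not extremal.*

*(ii) In some system, Eq. 2 has an attracting limit cycle, every point of which is flexible and not extremal. The cycle has a neighbourhood of such points that the discrete update never leaves, for all sufficiently small $\alpha$.*

*Conversely, if $X=h\nabla R^\pi$ with $h$ nowhere zero, then neither (i) nor (ii) holds.*

Proof: The converse holds because $R^\pi$ is then strictly monotonic.

Suppose first that $X\cdot\nabla R^\pi$ has no zero on $Y$. Fix the data that involve no $w$-derivatives, and let $W$ be the matrix whose rows are the vectors $\partial_w\partial_x^\beta V_t$ in Eq. 6. Then $X=W^Tc$, and Eq. 5 gives $\nabla R^\pi=W^Tb$, for fixed vectors $c$ and $b\ne0$. By Lemma 6, $W$ is constrained only by flexibility, so it ranges over a connected dense open set. If $b$ and $c$ were independent, $c^TWW^Tb$ would take both signs on that set and would vanish somewhere. So $c=hb$ with $h\ne0$, which is the excepted case.

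We may therefore suppose that $X\cdot\nabla R^\pi$ has a zero. If $X$ has a zero, (i) holds. Otherwise apply Theorem 1 with $\varepsilon=|X|$. This gives a system and a smooth closed curve $\gamma(\theta)$, reparametrised by $\theta\in\mathbb R/2\pi\mathbb Z$, with data in $Y$ and

$$X_\theta\cdot\gamma'(\theta)>0,\qquad\text{where }X_\theta=X(y(\gamma(\theta))).$$

We now change the approximator so that this curve becomes an exact, attracting orbit. The hyperplanes $X_\theta^\perp$ form an orientable bundle over a circle, so they have a smooth periodic basis $e_1(\theta),\dots,e_{d-1}(\theta)$. Near the unit circle of a new weight space use the orthogonal coordinates

$$\tilde w=\big((1+\xi_1)\cos\theta,\ (1+\xi_1)\sin\theta,\ \xi_2,\dots,\xi_{d-1}\big).$$

For a constant $K$ define

$$\psi(\tilde w)=\gamma(\theta)+\sum_i\xi_ie_i(\theta)-\frac K2|\xi|^2\frac{X_\theta}{|X_\theta|^2}.$$

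Extend $\psi$ smoothly from a neighbourhood of the circle to $\mathbb R^d$, and use the value function $V_t(x,\psi(\tilde w))$. Since $\gamma'\notin X_\theta^\perp$, the matrix $D\psi$ is invertible on the circle. So the new system is flexible and non-extremal near the circle.

By Eq. 6 and the chain rule, the new update is $(D\psi)^TX$. In the coordinates above, Eq. 2 becomes

$$\dot\theta=X_\theta\cdot\gamma'(\theta)+O(|\xi|),\qquad\dot\xi=(B(\theta)-KI)\,\xi+O(|\xi|^2).$$

Here $B_{ij}=e_i\cdot D_w[X(y(w))]\,e_j$, evaluated at $\gamma(\theta)$, does not depend on $K$. Choose $K>1+\max_\theta\|B(\theta)\|$. In a thin tube about the circle we then have $\dot\theta>0$ and $\frac d{d\tau}|\xi|^2\le-|\xi|^2$, so the circle is an attracting limit cycle.

One discrete update changes $|\xi|^2$ to at most $(1-\alpha)|\xi|^2+O(\alpha^2)$. Hence the tube is never left when $\alpha$ is small. ∎

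**Corollary 5** *Let $F\ge2$. Let the $\Omega_t$ be invertible matrices that depend smoothly on the data involving no $w$-derivatives, and are unchanged by reflection.*

*If $0\le\lambda<1$, then VGL($\lambda$) has an attracting limit cycle of non-extremal trajectories in some system. If $\lambda=1$, the same is true unless $\Omega_t\delta^1_t=hH_t^{-1}\delta^1_t$ for all $t$ throughout $Y$, with a common scalar function $h$.*

Proof: At a flexible point, $X=0$ implies that every $\delta_t^\lambda=0$, and then $g=0$ by Eq. 3. So alternative (i) cannot occur. By Eqs. 4 and 5, the excepted case of Theorem 4 is

$$\Omega_t\delta_t^\lambda=hH_t^{-1}\delta_t^1\ \text{ for all }t,\qquad h\ne0.$$

For $\lambda<1$, choose data with $g_t=0$ for $t>2$, with $P_1^Tg_2\ne0$, and with $g_1=-\lambda P_1^Tg_2$. Then $\delta_1^\lambda=0$ but $\delta_1^1=(1-\lambda)P_1^Tg_2\ne0$. So the excepted case fails. ∎

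**Remark:** The cycles are not caused by a shortage of weights. Eq. 6 makes sense for any $d$. In the notation of Appendix A, replace $\Gamma(w)$ by $\Gamma(w)+u$, with extra weights $u$, and apply the construction of $\psi$ to the curve $(\gamma,0)$. Along the resulting cycle, the approximator can adjust the trajectory, the values and the higher state-derivatives up to order $k$ independently.

## 4. Conclusions

The results can be summarised as follows.

- Among updates of back-propagation form, scalar multiples of PGL are the only ones free of both spurious fixed points and limit cycles. The choices $\lambda=1$ and $\Omega_t=H_t^{-1}$ made by Fairbank (2008) therefore give the only convergent VGL update, up to a scalar learning rate.
- Among all memoryless rules, a guarantee that tolerates errors is equivalent to strict monotonicity of the total reward.
- No truncated update has such a guarantee, and no error function other than a function of the total reward is free of spurious stationary points.

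Their scope has the following limits.

- The constructions use general smooth rewards and approximators. They do not exclude guarantees for concave problems or for a specific architecture.
- Rules with internal memory, such as momentum, are not covered. Nor are rules that sample away from the greedy trajectory.
- Outside back-propagation form, we obtain cycles at every tolerance, but we have not proven that exact cycles exist. The fixed point in Theorem 4(i) is not claimed to be stable.
- The condition $n\ge3$ is used to remove self-intersections of curves. We do not settle $n=1$ or $n=2$.

## Appendix A. Jets and Arcs

The greedy conditions tie the value function to the rewards. We first introduce coordinates in which the two vary freely.

Let $\mathcal Q$ be the set of polynomials on $\mathbb R^n$ of degree at most $k$ that have no linear term and a negative definite quadratic part. Using the matrix logarithm for the negated quadratic part, we identify $\mathcal Q$ with a Euclidean space.

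Choose a smooth $q:\mathbb R^n\times\mathcal Q\to\mathbb R$ such that $q(\cdot,\eta)$ equals the polynomial $\eta$ near $0$ and has its unique maximum at $0$. To obtain $q$, cut off the terms of degree three or more outside a small ball whose radius depends smoothly on $\eta$.

**Triples.** A *triple* consists of any smooth rewards $r$ and any smooth maps $\zeta:\mathbb R^d\to\mathbb R^N$ and $\eta:\mathbb R^d\to\mathcal Q^F$. We write $\Gamma=(\zeta,\eta)$. With $\zeta_0=0$, put

$$V_t(x,w)=-r_{t-1}(\zeta_{t-1}(w),x)+q\big(x-\zeta_t(w),\eta_t(w)\big). \tag{7}$$

By induction on $t$, this is a system whose greedy trajectory is $\zeta$.

**Jets.** The *jet* $s(w)$ of a triple lists the derivatives of orders $0,\dots,k$ of each $r_t$ along $\zeta(w)$, and of $\Gamma$ at $w$, omitting only the value of $\zeta$. By Eq. 7, the data are a smooth function of the jet.

Let $S$ be the set of jets with $g\ne0$ and $\operatorname{rank}D\zeta=N$. It is an open subset of a Euclidean space. It is connected, because $N\ge2$ and $d>N$.

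**Lemma 6** *Every list of derivatives with $G_t=-\partial r_{t-1}/\partial x_t$ and $H_t\succ0$ is the data of a triple. Hence $S$ maps onto $Y$, and $Y$ is connected.*

Proof: Take Taylor polynomials $r_t$ and $V_t$ with the given derivatives. The implicit function theorem gives a local smooth solution $\zeta(w)$ of the greedy conditions. Let $\eta_t(w)$ be the degree-$k$ Taylor polynomial at $0$ of

$$\xi\mapsto r_{t-1}(\zeta_{t-1}(w),\zeta_t(w)+\xi)+V_t(\zeta_t(w)+\xi,w).$$

Extend $\zeta$ and $\eta$ smoothly from a small neighbourhood to $\mathbb R^d$. Locally, Eq. 7 differs from $V_t$ by $O(|x-\zeta_t(w)|^{k+1})$, so it has the same data. ∎

From now on we regard $X$, $\varepsilon$ and $R$ as functions on $S$. The reflection $\iota$ acts on triples, and so on $S$, by replacing $r_t(\cdot)$, $\zeta(w)$ and $\eta_t(w)(\xi)$ with $r_t(-\,\cdot)$, $-\zeta(-w)$ and $\eta_t(-w)(-\xi)$.

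**Arcs.** A vector $v\in\mathbb R^d$ is *admissible* at $s\in S$ if $|v-X(s)|<\varepsilon(s)$ and $D\zeta_tv\ne0$ for $t=1,\dots,F$. This is an open condition on $(s,v)$. At each $s$, the admissible vectors are dense in the ball $|v-X(s)|<\varepsilon(s)$.

An *arc* is a triple together with a segment $w+\tau v$, $0\le\tau\le T$, such that:

- the jets along the segment lie in $S$, and $v$ is admissible at each of them;
- $\zeta_t(w+Tv)\ne\zeta_t(w)$ for $t=1,\dots,F$.

Every arc is an $\varepsilon$-curve. If $v$ is admissible at $s(w)$, then every short enough segment with velocity $v$ that starts or ends at $w$ is an arc.

We write $s\to s'$ if some arc starts with jet $s$ and ends with jet $s'$. A set $A\subset S$ is *invariant* if $s\in A$ and $s\to s'$ imply $s'\in A$.

**Lemma 7** *Let $A$ be invariant. If $s$ is in the closure of $A$ and $s\to s'$, then $s'$ is in the interior of $A$. In particular, the closure of $A$ is invariant. The closure of $S\setminus A$ is invariant for $-X$.*

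Proof: The two ends of an arc are distinct points in the domain of $\Gamma$, and also in the domain of each $r_t$. Adding small bump functions therefore changes the two end jets independently to any nearby values, while keeping the values of $\zeta$ at the ends. The jets along the segment change uniformly little, so it remains an arc.

Thus the relation $\to$ is open in $S\times S$, which gives the first two claims. Reversing arcs shows that $S\setminus A$ is invariant for $-X$, which gives the last. ∎

## Appendix B. Invariant Sets

The first lemma is a version of the standard sliding-ball argument (see Bony, 1969).

**Lemma 8** *Let $B$ be relatively closed in an open subset $U$ of a Euclidean space. Suppose a segment in $U$ with direction $e$ has exactly one endpoint in $B$. Then there are a point $b\in B$ and a function $\varphi$, smooth near $b$, such that $\varphi|_B$ has a local minimum at $b$ and $\partial_e\varphi(b)\ne0$.*

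Proof: Rescale $e$ so that the segment is $c(\sigma)=c(0)+\sigma e$, with $c(0)\notin B$ and $c(1)\in B$. Consider the closed balls with centre $c(\sigma)$ and radius $\kappa(2-\sigma)$. Take $\kappa>0$ so small that they all lie in $U$ and the first misses $B$.

Let $\sigma^*>0$ be the first parameter at which the ball meets $B$, and let $b$ be a point of contact. Then $\varphi=|\cdot-c(\sigma^*)|$ is minimised over $B$ at $b$. The function $|b-c(\sigma)|-\kappa(2-\sigma)$ is positive before $\sigma^*$ and zero at $\sigma^*$. Its derivative there, $\kappa-\partial_e\varphi(b)$, is therefore at most zero. ∎

**Lemma 9** *Let $\varphi(p,(f_\beta)_{|\beta|\le m})$ be smooth near $(p_0,b)$, and suppose $\partial\varphi/\partial f_\beta\ne0$ there for some $|\beta|=m$. Then there is a polynomial $f$, whose derivatives at $p_0$ up to order $m$ are $b$, such that $p\mapsto\varphi(p,(\partial^\beta f(p))_{|\beta|\le m})$ has a strict local maximum at $p_0$.*

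Proof: Let $L=\sum_{|\beta|=m}\frac{\partial\varphi}{\partial f_\beta}(p_0,b)\,\partial^\beta$. This operator maps the homogeneous polynomials of degree $m+i$ onto those of degree $i$. Indeed, its adjoint for the pairing $\langle f,h\rangle=f(\partial)h$ is multiplication by a non-zero polynomial, which is injective.

Start with any polynomial $f$ that has the given derivatives. Adding a homogeneous polynomial $h$ of degree $m+i$ in $p-p_0$, with $i\ge1$, changes the composite function by $Lh+O(|p-p_0|^{i+1})$. Use $i=1$ to cancel the gradient, and then $i=2$ to make the Hessian negative definite. ∎

We say that $B\subset U$ *ignores* a coordinate if no segment in $U$ parallel to that axis has exactly one endpoint in $B$. Suppose $B$ ignores several coordinates, and that these range over a connected open set when the others are fixed. Then membership of $B$ does not depend on them, because any two of their values are joined by a path of axis-parallel segments.

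**Theorem 10** *Let $X:Y\to\mathbb R^d$ be continuous and let $\varepsilon$ be any tolerance. Every relatively closed invariant set $A\subset S$ is a union of level sets of $R$.*

Proof: We remove the other coordinates in stages.

**Step 1: the value function is irrelevant.** Suppose $A$ fails to ignore some coordinate belonging to $\Gamma$. Choose one of the highest order $m$, and let it be a derivative of the scalar component $f$ of $\Gamma$. Membership of $A$ does not depend on the derivatives of $\Gamma$ of order above $m$. Delete those coordinates and apply Lemma 8, obtaining $b$ and $\varphi$.

Choose a triple whose jet at $w=0$ lies in $S$ and extends $b$. With everything except $f$ held fixed, $\varphi(s(w))$ is a function of $w$ and of the derivatives of $f$ up to order $m$. It satisfies the hypothesis of Lemma 9. (If $f$ is a component of $\zeta$, then $m\ge1$, and the reward derivatives involve only the value of $f$.)

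So we can alter $f$ above order $m$ to make $\varphi(s(w))$ have a strict local maximum at $0$. Then $s(0)\in A$, but $s(w)\notin A$ for all small $w\ne0$. A short arc from $w=0$ contradicts invariance.

We may therefore regard $A$ as a set of reward jets, relatively closed in $\{g\ne0\}$. Taking $\zeta$ to be affine gives the following property.

> $(\star)$ Suppose some smooth rewards have their jet at $z$ in $A$. Then there is a non-empty open set of directions $u=(u_1,\dots,u_F)$, with every $u_t\ne0$, for each of which the jet at $z+\tau u$ is in $A$ for all small $\tau>0$.

**Step 2: one reward can be reset.** Call a reward *flat* in a jet if its derivatives of orders $1,\dots,k$ vanish. Fix $t$. Let $p$ denote those states among $x_1,\dots,x_F$ that are arguments of $r_t$, and let $z'$ denote the rest.

Let $j\in A$, and let $j'$ differ from $j$ only in derivatives of $r_t$ of positive order. Assume that $\partial R/\partial p\ne0$ in both. We claim that $A$ contains jets with all three of these properties:

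- the $r_t$-part is that of $j'$;
- the reward values are arbitrarily close to those of $j$;
- every other reward that is flat in $j$ is still flat.

To prove this, place the trajectory at $z=0$. Represent each of the other rewards by its Taylor polynomial from $j$, with every coordinate $x$ of $z'$ replaced by $\omega(x)$. Here $\omega$ is smooth, periodic, uniformly small, and equal to the identity near $0$. Flat rewards are then constant.

Let $\ell$ be the contribution of the other rewards to $\partial R/\partial p$ in $j$. Choose $\kappa>0$ smaller than $|\partial R/\partial p|$ in both $j$ and $j'$. If $\omega$ is small enough and $p$ lies in a small open ball $O$ about $0$, then that contribution stays within $\kappa$ of $\ell$ for every $z'$. The values of the other rewards also stay as close as we like to those of $j$.

Let $U$ be the set of pairs $(p,i)$, where $p\in O$ and $i$ is a jet of $r_t$ with $|\partial r_t/\partial p+\ell|>\kappa$. Any such pair, together with any $z'$, determines a full reward jet with $g\ne0$. Let $B\subset U$ consist of the pairs whose full jet is in $A$ for *some* $z'$. By periodicity $z'$ ranges over a compact torus, so $B$ is relatively closed.

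Suppose $B$ fails to ignore a derivative of positive order, and choose one of the highest order. As in Step 1, Lemmas 8 and 9 give a polynomial $r_t$ and a point $p_0$ with the following property: the pair formed by $p$ and the jet of $r_t$ at $p$ lies in $B$ for $p=p_0$, but for no other nearby $p$. (For $t=0$, apply Lemma 9 in both arguments of $r_0$, and then restrict to $x_0=0$.)

Choose a $z'$ that witnesses membership at $p_0$. Property $(\star)$ moves $p$ while keeping the full jet in $A$, which is a contradiction.

So $B$ ignores all derivatives of positive order. They range over a connected set, since the exterior of a ball is connected in dimension at least two. As $B$ contains $p=0$ paired with the $r_t$-part of $j$, it also contains $p=0$ paired with the $r_t$-part of $j'$. This proves the claim.

**Step 3: only the reward values matter.** Fix a non-zero $e\in\mathbb R^n$. For $\rho\in\mathbb R^{F+1}$, let $\sigma(\rho)$ be the jet with reward values $\rho$ in which $r_0,\dots,r_{F-1}$ are flat and $r_F$ is affine with gradient $e$. We first show that

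$$\text{if $A$ contains a jet with values $\rho$, then }\sigma(\rho)\in A. \tag{8}$$

Suppose we have a jet in $A$ in which $r_0,\dots,r_{t-1}$ are flat, where $0\le t<F$. Represent it by Taylor polynomials at $z=0$, and add to $r_{t+1}$ the $(k+1)$th power of a coordinate of $x_{t+1}$. Then neither $\partial R/\partial x_{t+1}$ nor $\partial r_{t+1}/\partial x_{t+1}$ is identically zero.

A non-zero polynomial cannot vanish on an open cone. So by $(\star)$, there are arbitrarily nearby jets in $A$ at which both derivatives are non-zero and the earlier rewards are still flat. At such a jet, $\partial R/\partial x_{t+1}$ is non-zero both before and after $r_t$ is made flat. Step 2 therefore flattens $r_t$.

Do this for $t=0,\dots,F-1$. Since $g\ne0$, the gradient of $r_F$ is now non-zero, and Step 2 makes $r_F$ affine with gradient $e$. The values have changed arbitrarily little, so Eq. 8 follows because $A$ is closed.

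Now suppose that $j\in A$ and $j'\notin A$ have the same values $\rho$. The complement of $A$ is open, so it contains jets with every value vector $\rho'$ near $\rho$. By Lemma 7, its closure is invariant for $-X$. Applying Eq. 8 to that closure shows that it contains $\sigma(\rho')$ for all $\rho'$ near $\rho$.

However, a short arc with affine rewards leads from $\sigma(\rho)\in A$ to one of these jets $\sigma(\rho')$. By Lemma 7, that jet is in the interior of $A$, which is a contradiction. Hence $A=\{\rho\in B\}$ for some closed $B\subset\mathbb R^{F+1}$.

**Step 4: only their sum matters.** Suppose $B$ is not a union of level sets of $\sum_t\rho_t$. Then for some $t\ge1$, a segment that transfers reward between $\rho_{t-1}$ and $\rho_t$ has exactly one endpoint in $B$. Lemma 8 gives a point $\rho\in B$ and a function $\varphi$ whose partial derivatives $c_i$ at $\rho$ satisfy $c_{t-1}\ne c_t$. Take

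$$r_{t-1}=\rho_{t-1}+c_t\,e\cdot x_t-Kc_{t-1}|x_t|^2,\qquad r_t=\rho_t-c_{t-1}\,e\cdot x_t-Kc_t|x_t|^2,$$

and let every other reward be the constant $\rho_i$.

At $z=0$ we have $g_t=(c_t-c_{t-1})e\ne0$, so the jet is in $A$. For large $K$, the function $\varphi(r_0,\dots,r_F)$ of $x_t$ has a strict local maximum at $x_t=0$. Every small movement of $x_t$ therefore leaves $A$, which contradicts $(\star)$. ∎

## Appendix C. Construction of a Cycle

The arcs in a chain belong to different triples. The last lemma places a closed chain inside one fixed system.

**Lemma 11** *Suppose finitely many arcs form a closed chain, in which each arc starts with the jet, weight vector and trajectory with which the previous one ends. Then some triple has a smooth periodic $\varepsilon$-curve.*

Proof: At a junction, let $f$ and $\hat f$ be corresponding scalar functions of the earlier and later triples. Each is a reward or a component of $\Gamma$. They agree to order $k$ at the junction point $p$ of their domain. Replace $f$ by

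$$f+\chi\big((\cdot-p)/\kappa\big)\,(\hat f-f),$$

where $\chi$ is a compactly supported bump function equal to $1$ near $0$. The change is $O(\kappa)$ in the $C^k$ norm, and for small $\kappa$ it vanishes near the start of the earlier arc. So all the segments remain arcs, and consecutive triples now agree in a neighbourhood of their junction.

Next, mollify the closed polygon in weight space near its corners. Each new velocity is a convex combination of two vectors in the ball $|v-X|<\varepsilon$ at that corner. With a narrow mollifier we obtain a smooth closed curve $w(\tau)$ satisfying $|\dot w-X|<\varepsilon$, where each piece uses its own triple. This inequality and the agreement near junctions both survive the small perturbations made below.

Embeddings are $C^\infty$-dense among smooth maps from a circle into a Euclidean space of dimension at least three (Whitney, 1936). So perturb $w$ to be an embedding. In a thin tubular neighbourhood, define $\Gamma$ on the normal disc at $w(\tau)$ to be the $\Gamma$ of the piece containing $\tau$. This is smooth, because the pieces agree near junctions. A cut-off extends it to $\mathbb R^d$.

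Since $w$ is embedded, any small perturbation of $\zeta\circ w$ comes from a small perturbation of $\zeta$. As $n\ge3$, we can thus make every $\zeta_t\circ w$ an embedding. The argument of each reward now traces an embedded circle, so the rewards can be patched together in the same way as $\Gamma$. The result is a single triple for which $w$ is an $\varepsilon$-curve. ∎

**Proof that (c) implies (a) in Theorem 1.** Suppose $X\cdot\nabla R^\pi$ vanishes at a point of $Y$. By Lemma 6 it vanishes at a jet $s_0\in S$. Let $\varepsilon$ be any tolerance. Replacing it by $\min(\varepsilon,\varepsilon\circ\iota)$, we may assume that it is unchanged by reflection.

Let $A$ be the set of jets that can be reached from $s_0$ by a chain of one or more arcs. This set is invariant, and by Lemma 7 so is its closure. At $s_0$ we have $\nabla R^\pi\ne0$ and $X\cdot\nabla R^\pi=0$. Hence some admissible vectors strictly increase $R$ and others strictly decrease it. By Theorem 10, the closure of $A$ contains every jet whose total reward lies in some open interval about $R(s_0)$.

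The reflected jet $\iota s_0$ has total reward $R(s_0)$. A short arc ending at $\iota s_0$ therefore starts in the closure of $A$, and Lemma 7 gives $\iota s_0\in A$. So there is a chain of arcs from $s_0$ to $\iota s_0$. By the symmetry of the rule, its reflection is a chain from $\iota s_0$ to $s_0$.

Join the two chains. Translate each triple, in $w$ and in $x_1,\dots,x_F$, so that its arc starts where the previous arc ends. This changes no jets. The displacements of $w$ and $z$ along the second chain are the negatives of those along the first, so the joined chain closes.

Lemma 11 now gives a smooth periodic $\varepsilon$-curve. Since $\varepsilon$ was arbitrary, (c) fails. ∎
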